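\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}^n}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{\bf A one-dimensional proof of the upper bound\\ on the depth of Tukey's halfspace median}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
{\sc Summary}
\end{center}

Liu, Luo and Zuo proved that the maximum Tukey depth of $n$ points in general position in $\R^p$ is at most $\lfloor (n-p+2)/2\rfloor/n$, and at most $\lfloor (n-p+1)/2\rfloor/n$ if the median region has full dimension. Both bounds are read off here from one inequality, obtained by sorting $n-p+1$ real numbers. No hyperplane is perturbed, and the two cases need no separate treatment. It is also shown that the smaller bound holds whenever there is more than one deepest point.

\medskip
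{\small {\bf\itshape Key words:} Halfspace depth; Tukey median; order statistics; convex hull; general position}

\smallskip
{\small {\bf 2020 Mathematics Subject Classification Codes:} 62G35; 62H05; 52C35}

\section{Introduction}

Consider $N$ distinct numbers $t_1<t_2<\cdots<t_N$. If at least $k\ge1$ of them lie on each closed side of a number $t$, then
\begin{equation}\label{uni}
 t_k\le t\le t_{N+1-k}.
\end{equation}
Hence $2k\le N+1$, and in the case of equality $t$ has to be the sample median.

\medskip
Tukey (1975) carried this way of counting over to a data set $\X=\{X_1,\dots,X_n\}$ in $\R^p$. The \emph{depth} of a point $x$ is
\[
 D(x)=\frac1n\,\min_{\|u\|=1}\#\{i: u^\top X_i\le u^\top x\}.
\]
Write $\lambda^*$ for the largest value of $D$. The set $\M$ on which it is attained is the \emph{median region}, and the average of $\M$ is the Tukey median. Exact algorithms look for $\lambda^*$ by trying one depth level after another, so it pays to know how large $\lambda^*$ can be.

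\medskip
Suppose that $\X$ is \emph{in general position}, meaning that every hyperplane contains at most $p$ observations. Donoho and Gasko (1992) (hereafter DG92) gave the bound $\lceil n/2\rceil/n$. Liu, Luo and Zuo (2016) (hereafter LLZ16) lowered it to the sharp value $\lfloor (n-p+2)/2\rfloor/n$, and to $\lfloor (n-p+1)/2\rfloor/n$ when $\dim(\M)=p$. Their proof takes a hyperplane through a deepest point and tilts it slightly, so that $p-1$ observations leave it on the same side. When $\dim(\M)=p$, the deepest point is chosen generically. When $\dim(\M)<p$, the hyperplane comes from a description of $\M$ due to Paindaveine and \v{S}iman (2011), and a further argument shows that it can be tilted.

\medskip
Related counts are known in discrete geometry. Bertschinger, Passweg and Schnider (2021, Lemma~4) give a short proof of the first bound for the depth of an \emph{observation}, by rotating a hyperplane about it until $p$ observations lie on it. A classical counterpart of the second bound says that $2k+p-1$ vectors are needed if every open halfspace with the origin on its boundary is to contain $k$ of them; see Gale (1956) and Fiedler (1979). Neither statement covers a deepest point that is not an observation but lies on hyperplanes spanned by observations, such as the crossing of the diagonals of a convex quadrilateral.

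\medskip
With $N=n-p+1$, the two bounds of LLZ16 become $2n\lambda^*\le N+1$ and $2n\lambda^*\le N$. These are just what \eqref{uni} gives for a univariate sample of size $N$. Is there such a sample behind them? We show that there is. Viewed from a face of the convex hull with $p-1$ vertices, the other $N$ observations appear in a linear order, and the theorem is \eqref{uni} for this order.

\medskip
The ingredients are not new. Bounding depth through a univariate projection goes back to DG92, and projecting from a face is the face-figure construction of polytope theory. Scanning hyperplanes around $p-1$ observations is used for computing depth regions by Liu, Mosler and Mozharovskyi (2019) and Fojt\'ik et al.\ (2022). What this paper adds is their use to prove the bound.

\medskip
Section 2 contains the proof. Section 3, which is not needed for it, asks when the deepest point is unique. Section 4 concludes.

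\section{The upper bound through order statistics}

Throughout this section $\X$ is in general position and $n>p\ge1$. Put $\kappa=n\lambda^*$. This is a positive integer, because every observation has depth at least $1/n$.

\medskip
Depth is used only in the following form.
\begin{itemize}
\item[(D)] \emph{An affine function $h$ that is positive at some $z\in\M$ is positive at $\kappa$ or more observations.}
\end{itemize}
Indeed, $\{h\ge h(z)\}$ is either $\R^p$ or a closed halfspace with $z$ on its boundary. In particular, no point of $\M$ can be strictly separated from the data, so $\M$ lies in their convex hull $K$.

\medskip
We also need a face of the $p$-dimensional polytope $K$.
\begin{itemize}
\item[(F)] \emph{For each $x\in K$ there is an affine function $f$ that vanishes at $p-1$ observations, and is positive at $x$ and at all the other observations.}
\end{itemize}
To see this, take a facet of $K$ that misses $x$, for instance one where a ray from $x$ through an interior point leaves $K$. By general position it contains exactly $p$ observations and is a simplex with these as vertices. Any $p-1$ of them span a face $F$ of the facet, and a face of a face of $K$ is a face of $K$ (Ziegler, 1995, Proposition~2.3). By the definition of a face, some affine $f$ is zero on $F$ and positive on $K\setminus F$. (For $p=1$, $F$ is empty and $f\equiv1$ will do.)

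\medskip
\textbf{Theorem 1} (LLZ16). \emph{Let $\X\subset\R^p$ be in general position, with $n>p$. Then}
\[
 \lambda^*\le\frac{\lfloor (n-p+2)/2\rfloor}{n},
 \qquad\text{\emph{and}}\qquad
 \lambda^*\le\frac{\lfloor (n-p+1)/2\rfloor}{n}\quad\text{\emph{if} }\dim(\M)=p.
\]

The idea is easiest to see for $p=2$. Stand at a vertex of the convex hull and sort the other observations by slope. A deepest point can lie neither before the $\kappa$th of them nor after the $\kappa$th from the end.

\medskip
\textbf{Proof of Theorem 1.} Fix any $x\in\M$ and take $f$ as in (F). Let $X_1,\dots,X_N$, with $N=n-p+1$, be the observations at which $f>0$. By (D), $\kappa\le N$. The affine functions on $\R^p$ form a space of dimension $p+1$, so one of them, say $g$, vanishes at the other $p-1$ observations and is not a multiple of $f$. Define the slopes
\[
 t_i=g(X_i)/f(X_i),\qquad i=1,\dots,N.
\]
They are distinct, since a tie $t_i=t_j$ would put $p+1$ observations on the hyperplane $\{g=t_if\}$. Relabel so that $t_1<\cdots<t_N$. Each of the functions $t_\kappa f-g$ and $g-t_{N+1-\kappa}f$ is then positive at exactly $\kappa-1$ observations. By (D),
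\begin{equation}\label{key}
 t_\kappa\, f\;\le\; g\;\le\; t_{N+1-\kappa}\,f\qquad\text{on }\M.
\end{equation}
Since $f(x)>0$, this gives $t_\kappa\le t_{N+1-\kappa}$, that is, $2\kappa\le N+1=n-p+2$. If $2\kappa=N+1$, then \eqref{key} confines $\M$ to the hyperplane $\{g=t_\kappa f\}$. Hence $2\kappa\le n-p+1$ when $\dim(\M)=p$. As $\kappa$ is an integer, both bounds follow. \hfill$\Box$

\bigskip
\noindent\textbf{Remarks}

\smallskip
\noindent\textbf{(i)} For $p=1$, $f\equiv1$ and $g(z)=z$, inequality \eqref{key} is \eqref{uni}. In higher dimensions the proof accounts for the gain over DG92. A linear projection keeps all $n$ observations in the univariate sample, whereas the projection $g/f$ drops the $p-1$ from which it is taken.

\smallskip
\noindent\textbf{(ii)} Arguments that tilt or rotate work with hyperplanes through the deepest point. They must therefore keep track of the observations that share a hyperplane with this point, and of where these go when the hyperplane moves. The two hyperplanes in \eqref{key} are spanned by observations and never move. It makes no difference whether $x$ is generic, is an observation, or lies on many such hyperplanes. Also, \eqref{key} holds on all of $\M$ at once, which is why the second bound comes out of the equality case of the first.

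\section{When is the deepest point unique?}

Theorem 1 gives the smaller bound only when $\dim(\M)=p$. Median regions of intermediate dimension do occur; Pokorn\'y, Laketa and Nagy (2022, Example~2) exhibit a segment in $\R^3$. The next inequality covers them as well, and does not require general position. It applies the familiar count with a hyperplane through $p-1$ observations, as in LLZ16, but places the hyperplane \emph{between} two points.

\medskip
\textbf{Theorem 2.} \emph{If $\X$ is not contained in a hyperplane, then any two distinct points $x,y\in\R^p$ satisfy}
\[
 D(x)+D(y)\le\frac{n-p+1}{n}.
\]

\textbf{Proof.} Move the origin to the midpoint of $x$ and $y$, so that $y=-x\ne0$. The observations span $\R^p$, so $p$ of them form a basis. Some coordinate of $x$ in this basis is nonzero. Let $h$ be that coordinate function, with its sign chosen so that $h(x)>0>h(y)$. The closed halfspaces $\{h\ge h(x)\}$ and $\{h\le h(y)\}$ contain at least $nD(x)$ and $nD(y)$ observations, respectively. They are disjoint, and both miss the $p-1$ basis vectors at which $h=0$. \hfill$\Box$

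\medskip
Thus $\lambda^*\le\lfloor (n-p+1)/2\rfloor/n$ as soon as $\M$ has two points. In particular, if $n-p$ is even and the first bound of Theorem 1 is attained, the deepest point is unique.

\medskip
This uniqueness is stated as Theorem 3 in the arXiv version of LLZ16, with no condition on the parity of $n-p$. The condition cannot be dropped. If $\X$ consists of the $n=p+1$ vertices of a simplex, then $\lambda^*=1/n=\lfloor (n-p+2)/2\rfloor/n$, yet $\M$ is the whole simplex.

\section{Concluding remarks}

The bound of Liu, Luo and Zuo is the bound for the univariate median, applied to the $n-p+1$ slopes seen from a face of the convex hull. Its proof needs the definition of depth, the existence of that face, and one sorting. It uses no perturbation, no generic point and no prior description of the median region. Together with Theorem 2, it shows that for data in general position $2n\lambda^*\le n-p+2$, and that equality is possible only when the median region is a single point.

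\end{document}
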